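# Max-Type Nonmonotone Trust Region Methods Can Fail to Converge on Strictly Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-type nonmonotone trust region method compares a trial value with the largest of the last $M+1$ function values. The convergence theory of Xiao and Zhou assumes that steps are bounded by a multiple of the gradient norm, which the algorithm does not enforce. We study the method without this assumption, using exact Hessians, any path that ends at the Newton point, and standard radius updates. For every $M\ge1$ there is a strictly convex polynomial in two variables, with a degenerate minimizer, on which the method has nonstationary limit points from a whole annulus of starting points. Reaching gradient norm $\varepsilon$ takes order $\varepsilon^{-\alpha}$ iterations. By choice of the polynomial, $\alpha$ can be any rational number in $(0,2)$ for the nonmonotone ratio test, and in $(0,1)$ for the test of Xiao and Zhou. The same rates occur, from open sets of starting points, on polynomials satisfying the Polyak–Łojasiewicz inequality on the initial level set. There the monotone method needs only $O(\log(1/\varepsilon))$ iterations. Upper bounds under Cauchy decrease show that the exponents 2 and 1 are best possible on both classes.

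*AMS Subject Classifications:* 65K05, 90C25, 90C30

*Key words:* Trust region, curvilinear path, nonmonotone, Newton's method, counterexample, complexity.

## 1. Introduction

Let $f:R^n\to R$ be twice continuously differentiable. Our subject is the solution, by trust region methods, of

$$(P)\qquad \min f(x),\qquad x\in R^n .$$

The max-type acceptance rule was introduced for line searches by Grippo, Lampariello and Lucidi [11]. It was carried over to trust regions by Xiao and Zhou [19], who used the curvilinear paths of Bulteau and Vial [3], and by Deng, Xiao and Zhou [7]. The aim was to gain speed in curved valleys while keeping the guarantees of the monotone method. The guarantees in [19] rest on the following relation between the step $s_k$ and the gradient $g_k$, called A6 there:

$$\|s_k\|\le c\,\|g_k\|. \tag{1.1}$$

Bounds of this kind also appear in the line search analyses [5, 6, 11], where they can be enforced by safeguarding the direction. A trust region method does not enforce (1.1), and the monotone theory does not need it. Other nonmonotone tests have since been proposed [1, 18, 20]. Ding, Tran and Vicente [8] recently gave complexity bounds for max-type direct search and named the trust region case as a direction for further work.

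We show that without (1.1) the max-type rule loses both the convergence and the speed of the monotone method, even on convex problems. We treat the test (G) of [19] and the nonmonotone ratio test (R); both are defined in Section 2. For compact level sets, bounded model Hessians and Cauchy decrease, we prove the following bounds on the number of iterations needed to reach $\|g_k\|\le\varepsilon$. Here PL stands for the Polyak–Łojasiewicz inequality on the initial level set.

| Class | Monotone test | Test (G) | Test (R) |
|---|---|---|---|
| convex | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-1}\log(1/\varepsilon))$ | $O(\varepsilon^{-2})$ |
| PL | $O(\log(1/\varepsilon))$ | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-2})$ |

Bounds like those of the first column are known (see [9]), and $O(\varepsilon^{-2})$ is the usual bound for nonconvex functions (compare [5]). Our main result is that **the exponents in the last two columns cannot be lowered for any memory $M\ge1$**. Every smaller positive rational exponent is attained on a single polynomial in two variables, and the iterates on that polynomial have nonstationary limit points. This holds with exact Hessians, for all paths ending at the Newton point and all radius updates satisfying H5 below. Nonconvergence on a strictly convex polynomial also occurs for conjugate gradients truncated by a superlinear forcing rule.

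The closest earlier examples known to us are of other kinds. Mascarenhas [14] and Jarre and Toint [13] make Newton's method fail with a line search. Cartis, Gould and Toint [4] make it take almost $\varepsilon^{-2}$ iterations on a nonconvex function. Bolte and Pauwels [2] construct smooth convex counterexamples by interpolation. We use the fact that Newton steps can be long near a singular solution; see Griewank and Osborne [10]. Rebjock and Boumal [15, Remark 4.13] use a function of the form $w(u)v^2$, as we do, to exhibit a related effect for conjugate gradients.

Section 2 states the algorithm. Section 3 proves what remains true without (1.1), and Section 4 contains the counterexamples. All norms are Euclidean.

## 2. General Nonmonotone Algorithm

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, let $B_k$ be symmetric, and put

$$pred_k(s)=-g_k^Ts-\tfrac12s^TB_ks,\qquad F_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}.$$

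A curvilinear path $\Gamma_k$ is a continuous curve from the origin along which the norm strictly increases. Either it has an end point, of norm $\ell_k$, or it is unbounded and $\ell_k=\infty$. Its point of norm $\min\{\delta,\ell_k\}$ is denoted by $s_k(\delta)$.

For $\mu\in(0,1)$, $\gamma>0$ and $\eta\in[0,1)$ we consider three acceptance tests:

$$f(x_k+s)\le\max\{f_k-\mu\,pred_k(s),\ F_k-\gamma\|s\|\,\|g_k\|\}, \tag{G}$$

$$f(x_k+s)\le F_k-\mu\,pred_k(s), \tag{R}$$

$$f(x_k+s)\le \eta F_k+(1-\eta)f_k-\mu\,pred_k(s). \tag{D}$$

**Algorithm 2.1**

*Data:* $x_0$, $0<\Delta_0\le\bar\Delta<\infty$, $0<\gamma_0\le\gamma_1<1$, an integer $M\ge0$, and one of the tests.

*Step 1.* Set $k=0$.

*Step 2.* If $g_k=0$, stop. Otherwise form $B_k$ and $\Gamma_k$, and set $\delta=\Delta_k$.

*Step 3.* Set $s=s_k(\delta)$.

*Step 4.* If $s$ fails the test, choose $\delta\in[\gamma_0\|s\|,\gamma_1\|s\|]$ and go to Step 3.

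*Step 5.* Set $s_k=s$ and $x_{k+1}=x_k+s_k$. Choose $\Delta_{k+1}\in[\|s_k\|,\bar\Delta]$, increase $k$ by one and go to Step 2.

*Remark 2.1.* Test (G) is the rule (2.9)–(2.11) of [19] for $M\ge1$, rearranged. Unlike [19], we keep the shrinking factor away from 0 and 1. For (R) see, for example, [17]. The damped reference value in (D) is that of Ahookhosh and Amini [1], and $\eta=0$ gives the monotone method.

Let $K(\varepsilon)$ be the first index with $\|g_k\|\le\varepsilon$. Section 3 uses the following assumptions.

**H1.** The set $\Omega_0=\{x:f(x)\le f(x_0)\}$ is compact.

**H2.** $\|B_k\|\le\sigma$ for all $k$.

**H3.** There are $c_1,c_2>0$ such that $\ell_k\ge c_2\|g_k\|$ and
$$pred_k(s)\ge c_1\|g_k\|\min\{\|s\|,c_2\|g_k\|\}\quad\text{for all } s\in\Gamma_k.$$

The theorems of Section 4 use two others.

**H4.** $B_k=\nabla^2f(x_k)$, and if $B_k$ is positive definite then $\Gamma_k$ ends at $-B_k^{-1}g_k$.

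**H5.** For some $\gamma_2>1$, we have $\Delta_{k+1}\ge\min\{\Delta_k,\gamma_2\|s_k\|\}$ whenever the first trial step of iteration $k$ is accepted.

*Remark 2.2.* Given H1 and exact Hessians, H2–H4 hold for the path of exact subproblem solutions and for the path of conjugate gradients. H5 holds for $\Delta_{k+1}=\min\{\gamma_2\|s_k\|,\bar\Delta\}$, the largest update allowed in [19]. If success never reduces the radius, then H5 holds for every $\gamma_2$.

## 3. Convergence Analysis

In this section H1–H3 hold, the run is infinite and $0<\varepsilon\le1/2$. The letters $c,C$ denote positive constants, independent of $k$ and $\varepsilon$, that may change from line to line. Let $L>0$ bound $\|\nabla^2f\|$ on a ball containing all points within $\bar\Delta$ of $\Omega_0$, and let $C_1=(L+\sigma)/2$. Every trial step from $x_k\in\Omega_0$ satisfies

$$|f_k-f(x_k+s)-pred_k(s)|\le C_1\|s\|^2. \tag{3.1}$$

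**Lemma 3.1.** *Let $\kappa=\min\{c_2,(1-\mu)c_1/C_1\}$. A trial step with $\|s\|\le\kappa\|g_k\|$ passes all three tests and lowers $f$ by at least $\mu c_1\|g_k\|\|s\|$. The iterates stay in $\Omega_0$, and $F_k$ decreases to a limit $F_*$. With the convention $\|s_{-1}\|=\Delta_0$,*

$$\|s_k\|\ge\min\{\|s_{k-1}\|,\ \gamma_0\kappa\|g_k\|\}, \tag{3.2}$$

$$F_k-f_{k+1}\ge c\|g_k\|\min\{\|s_k\|,\|g_k\|\}. \tag{3.3}$$

*Moreover $K(\varepsilon)\le C\varepsilon^{-2}$, where $C$ depends on $f$ only through $L$, $f_0-\min f$ and the constants in H2 and H3.*

*Proof.* If $\|s\|\le\kappa\|g_k\|$, then H3 and (3.1) give $f_k-f(x_k+s)\ge\mu\,pred_k(s)\ge\mu c_1\|g_k\|\|s\|$. In particular the inner loop is finite. Each test, together with H3, implies (3.3). Hence $F_{k+1}\le F_k$ and $x_{k+1}\in\Omega_0$.

If the first trial step is accepted, its norm is $\min\{\Delta_k,\ell_k\}$. Otherwise the last rejected step is longer than $\kappa\|g_k\|$. Both cases give (3.2).

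For every $k$ there is $j\in[k,k+M]$ with

$$f_{j+1}=F_{k+M+1},\qquad\text{and hence}\qquad F_k-F_{k+M+1}\ge F_j-f_{j+1}. \tag{3.4}$$

For $k<K(\varepsilon)$, (3.2) gives $\|s_k\|\ge c\varepsilon$. So each block of $M+1$ iterations before $K(\varepsilon)$ lowers $F_k$ by at least $c\varepsilon^2$. Q.E.D.

**Lemma 3.2.** *If $f_{j+1}\to F_*$ along an infinite set of indices $j$, then $g_j\to0$ along that set.*

*Proof.* Otherwise we may assume that $\|g_j\|\ge2\varepsilon$ along the set, for some $\varepsilon>0$. Then $s_j\to0$ by (3.3). Let $i$ be the last index before $j$ with $\|g_i\|<\varepsilon$. Lemma 3.1 gives $\liminf\|g_k\|=0$, so $i$ exists for large $j$ and tends to infinity with $j$.

Once $\|s_j\|<\gamma_0\kappa\varepsilon$, applying (3.2) backwards gives $\|s_i\|\le\|s_{i+1}\|\le\dots\le\|s_j\|$. The steps $s_{i+1},\dots,s_j$ are therefore short in the sense of Lemma 3.1, and

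$$f_{i+1}-f_{j+1}\ge\mu c_1\varepsilon\sum_{r=i+1}^{j}\|s_r\|\ge\mu c_1\varepsilon\|x_j-x_i\|\ge\mu c_1\varepsilon^2/L .$$

But the left side is at most $F_{i+1}-f_{j+1}$, which tends to zero. Q.E.D.

Put $y_k=f_k-\min f$ and $Y_k=F_k-\min f$. A short gradient step shows that $\|g_k\|^2\le Cy_k$. Consider the condition

$$\|\nabla f(x)\|\ge\nu\,(f(x)-\min f)^\theta\quad\text{on }\Omega_0,\qquad\nu>0. \tag{3.5}$$

A convex function satisfies (3.5) with $\theta=1$. The case $\theta=1/2$ is the PL inequality.

**Lemma 3.3.** *If (3.5) holds with $\theta\in\{1/2,1\}$, then $\|s_k\|\ge c\max\{y_k,y_{k+1}\}^\theta$ for all $k$.*

*Proof.* Suppose first that $y_{k+1}>y_k$. Then $\|s_k\|>\kappa\nu y_k^\theta$ by Lemma 3.1, and $y_{k+1}\le y_k+C_1\|s_k\|^2$ by (3.1). Hence $y_{k+1}^\theta\le C_2\|s_k\|$, where $C_2=(\kappa\nu)^{-1}+C_1^\theta\bar\Delta^{2\theta-1}$.

Now fix $c=\min\{1/C_2,\gamma_0\kappa\nu,\Delta_0/y_0^\theta\}$ and argue by induction. If $\|s_{k-1}\|\ge cy_k^\theta$, then (3.2) gives $\|s_k\|\ge cy_k^\theta$. The bound $\|s_k\|\ge cy_{k+1}^\theta$ follows at once if $y_{k+1}\le y_k$, and from the first paragraph otherwise. Q.E.D.

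**Theorem 3.1.** *For each of the three tests, $K(\varepsilon)=O(\varepsilon^{-2})$ and*

$$\lim_{k\to\infty}\ \min_{0\le j\le M}\|g_{k+j}\|=0. \tag{3.6}$$

*For test (G), $K(\varepsilon)=O(\varepsilon^{-1}\log(1/\varepsilon))$ if $f$ is convex, and $K(\varepsilon)=O(\varepsilon^{-1})$ under the PL inequality.*

*Proof.* The first bound is in Lemma 3.1. For (3.6), apply Lemma 3.2 to the indices $j$ in (3.4).

Now let (G) be used and let $j<K(\varepsilon)$. If the first alternative of (G) holds, then $y_{j+1}\le y_j$, and H3, (3.5) and Lemma 3.3 give $F_j-f_{j+1}\ge c\varepsilon y_{j+1}^\theta$. The second alternative gives the same bound by Lemma 3.3. Let $u_i=Y_{i(M+1)}$. By (3.4), as long as $(i+1)(M+1)<K(\varepsilon)$,

$$u_i\ge u_{i+1}+c\varepsilon u_{i+1}^\theta,\qquad u_{i+1}\ge c\varepsilon^2 .$$

For $\theta=1$ this permits only $O(\varepsilon^{-1}\log(1/\varepsilon))$ blocks. For $\theta=1/2$ it gives $\sqrt{u_i}-\sqrt{u_{i+1}}\ge c\varepsilon$. Q.E.D.

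The full monotone theory is recovered when each rise of $f$ is matched by a proportional margin below the reference value:

$$f_{k+1}-f_k\le C\,(F_k-f_{k+1})\quad\text{for all }k. \tag{3.7}$$

**Theorem 3.2.** *Under (3.7), $f_k$ converges and $g_k\to0$. If in addition $f$ is convex, then $y_k=O(1/k)$ and $K(\varepsilon)=O(\varepsilon^{-1})$. Under (3.7) and the PL inequality, $y_k\to0$ R-linearly and $K(\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof.* We use the backward induction of [11]. By (3.7),

$$F_k-f_k\le C(F_k-f_{k+1})=C\big[(F_k-F_{k+1})+(F_{k+1}-f_{k+1})\big]. \tag{3.8}$$

Some $l\in[k,k+M]$ has $f_l=F_{k+M}$, so that $F_l-f_l\le F_k-F_*$. At most $M$ applications of (3.8) give $F_k-f_k\le C(F_k-F_*)$. Thus $f_k\to F_*$, and $g_k\to0$ by Lemma 3.2.

Suppose that (3.5) holds. Then $F_k-f_{k+1}\ge cy_k^{2\theta}$ by (3.3) and Lemma 3.3, and $F_k-f_{k+1}\ge c(Y_k-y_k)$ by (3.8). One of $y_k$ and $Y_k-y_k$ is at least $Y_k/2$, so $F_k-f_{k+1}\ge cY_k^{2\theta}$. With $u_i$ as before, we obtain $u_i\ge u_{i+1}+cu_{i+1}^{2\theta}$.

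For $\theta=1/2$ this is geometric decay. For $\theta=1$ it gives $1/u_{i+1}\ge1/u_i+c/(1+cu_0)$, so $Y_k\le\varepsilon$ after $O(1/\varepsilon)$ iterations. Each later block before $K(\varepsilon)$ lowers $Y_k$ by at least $c\varepsilon^2$, so only $O(1/\varepsilon)$ such blocks remain. Q.E.D.

**Theorem 3.3.** *Condition (3.7) holds in each of the following cases.*

(a) *Test (D) is used.*

(b) *The bound (1.1) holds.*

(c) *Test (R) is used, $B_k=\nabla^2f(x_k)$, each $s_k(\delta)$ maximizes $pred_k$ over $\|s\|\le\delta$, and all stationary points in $\Omega_0$ are nondegenerate.*

*In case (c), $x_k$ converges to a strict local minimizer.*

*Proof.* Test (D) gives $(1-\eta)(f_{k+1}-f_k)\le\eta(F_k-f_{k+1})$. In the other cases it suffices, by (3.1), to prove $F_k-f_{k+1}\ge c\|s_k\|^2$. In case (b) this follows from (3.3).

In case (c), choose $\varepsilon_0,\lambda_0>0$ so that the least eigenvalue of $\nabla^2f$ has modulus at least $\lambda_0$ wherever $\|\nabla f\|\le\varepsilon_0$ in $\Omega_0$. If $\|g_k\|>\varepsilon_0$, then $pred_k(s)\ge c\|s\|^2$ by H3 and $\|s\|\le\bar\Delta$. If the least eigenvalue is at least $\lambda_0$, optimality along the ray through $s$ gives $pred_k(s)\ge s^TB_ks/2\ge\lambda_0\|s\|^2/2$. If it is at most $-\lambda_0$, comparison with an eigenvector gives $pred_k(s)\ge\lambda_0\delta^2/2$. The required inequality now follows from (R).

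Theorem 3.2 then yields $s_k\to0$ and $g_k\to0$. There are finitely many stationary points in $\Omega_0$, so $x_k$ converges to one of them. Suppose that its Hessian has a negative eigenvalue. For large $k$ all trial steps then lie on the boundary. The model error is $o(\|s\|^2)$ uniformly, so all trial steps shorter than some $\delta_0>0$ are accepted. Hence $\|s_k\|\ge\min\{\|s_{k-1}\|,\gamma_0\delta_0\}$ for large $k$, contradicting $s_k\to0$. Q.E.D.

## 4. Counterexamples

We construct a Newton orbit that descends almost to the minimizer and is then thrown back almost to its starting height.

Write $x=(u,v)$ and $a_j=(j,0)$. Fix integers $m\ge1$, $p$ and $q$ with $2\le q\le2p-2$, and an even integer $d\ge2$. Put $N=(d+2)p+2$ and $R_0=2m+2$. Define

$$P(u,v)=e^{u-1}-\tfrac25+\tfrac12v^2,$$

$$V(1+t,v)=\phi(t)+\tfrac12\big(v-\psi(t)\big)^2\qquad(|t|<1),$$

$$W(u,v)=w(u)v^d,\qquad w(u)=\lambda\big(2-e^{u/(m(d-1))}\big)^{1-d}\qquad(u\le\tfrac12),$$

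where

$$\psi(t)=\frac{t^{p+1}}{p+1},\qquad\phi(0)=\tfrac35,\qquad\phi'(t)=\exp\int_0^t\frac{d\tau}{1+\tau^q}.$$

The constant $\lambda>0$ is chosen so that $W\le1/10$ whenever $u\le1/2$ and $\|x\|\le3R_0$. Put $\Phi_0=W$, $\Phi_1=V$, and $\Phi_j=P$ for $2\le j\le m$.

The Newton steps of these functions are explicit. The Newton map of $P$ is $(u,v)\mapsto(u-1,0)$. That of $V$ is

$$(1+t,v)\mapsto\big(1+t+\xi,\ \psi+\psi'\xi\big),\qquad\xi=-\frac{\phi'}{\phi''-(v-\psi)\psi''}, \tag{4.1}$$

and $\phi'/\phi''=1+t^q$.

For $W$, let $S=\mathrm{diag}(1,v)$ and $r=e^{u/(m(d-1))}/(2-e^{u/(m(d-1))})$. Then $S\nabla W=v^db$ and $S\nabla^2W\,S=v^dA$, where

$$b=w\begin{pmatrix}r/m\\ d\end{pmatrix},\qquad A=w\begin{pmatrix}\dfrac{r+dr^2}{m^2(d-1)}&\dfrac{dr}{m}\\[2mm]\dfrac{dr}{m}&d(d-1)\end{pmatrix}. \tag{4.2}$$

Since $\det A=w^2dr/m^2>0$, the matrix $A$ is positive definite and $W$ is convex. Direct multiplication gives

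$$-A^{-1}b=\Big(m,\ -\frac{1+r}{d-1}\Big)^T. \tag{4.3}$$

For $v\ne0$ the Newton step is $-SA^{-1}b$. It increases $u$ by exactly $m$, however small $v$ is.

**Lemma 4.1.** *There is $\varrho\in(0,1/4)$ with the following property. For every $z$ with $\|z\|\le m+1$ there are $\Lambda>0$ and a convex $\Phi\in C^\infty(R^2)$ such that $\Phi=\Phi_j$ on the disc of radius $\varrho$ about $a_j$, for $0\le j\le m$, and*

$$\Phi(x)=Q(x):=\Lambda\big(\|x-z\|^2-2R_0^2\big)\quad\text{for }\|x-z\|\ge2R_0 .$$

*The same holds with $P$ in place of $V$.*

*Proof.* The function $V-P$ and its first two derivatives vanish at $a_1$. Multiply it by a cutoff at scale $\varrho'$ about $a_1$. The product has Hessian $O(\varrho')$. For small $\varrho'<1/4$, adding it to $P$ gives a convex function $\tilde P$ that equals $V$ near $a_1$ and equals $P$ at distance more than $\varrho'$ from $a_1$.

We glue with the standard regularized maximum $\mathrm{mx}(a,a')=(a+a'+\zeta(a-a'))/2$. Here $\zeta$ is smooth and convex, and $\zeta(t)=|t|$ for $|t|\ge1/100$. The function mx is convex and nondecreasing in each argument, so it preserves convexity.

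Work in the disc $\|x-z\|\le2R_0$. At $a_0$ we have $W-P=2/5-1/e>0.03$. For $0.4\le u\le0.5$ we have $P-W\ge e^{-0.6}-0.5>0.04$. Hence $\mathrm{mx}(W,P)$ for $u<0.5$, and $\tilde P$ for $u>0.4$, define a smooth convex function $\tilde\Phi$ on the disc. It equals $\Phi_j$ on a neighbourhood of $a_j$ that does not depend on $z$.

For large $\Lambda$, the function $\mathrm{mx}(\tilde\Phi,Q)$ equals $\tilde\Phi$ for $\|x-z\|\le R_0$ and equals $Q$ for $\sqrt3R_0\le\|x-z\|\le2R_0$. Extend it by $Q$. Q.E.D.

For $0<\varrho<1/4$, call a smooth function $f$ *$\varrho$-adapted* if, for $0\le j\le m$, the difference $f-\Phi_j$ has vanishing derivatives of orders less than $N$ at $a_j$, and has $C^N$ norm at most 1 on the disc of radius $\varrho$ about $a_j$. Put

$$U=\{(m+t,v):\ 0<t<t_0,\ |v|<2t^p\}.$$

**Lemma 4.2.** *Assume H4 and H5, with $m\le M$ and $m<\gamma_2$. Let the test be (R), or (G) with $q<(d-1)p$. Given $\varrho$, the following holds for all sufficiently small $t_0$ and every $\varrho$-adapted $f$.*

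*If an iterate lies in $U$ and its radius is at least $m+1$, then all later steps are Newton steps accepted at the first trial. The limit points are exactly $a_0,\dots,a_m$, of which only $a_0$ is stationary, and*

$$K(\varepsilon)=\Theta\big(\varepsilon^{-(q-1)/((d-1)p)}\big)\qquad(\varepsilon\to0). \tag{4.4}$$

*Proof.* We follow $m+1$ Newton steps from $(m+t,v)\in U$. The implied constants are uniform in $f$. Within distance $O(t)$ of $a_j$, the value, gradient and Hessian of $f-\Phi_j$ are $O(t^{(d+2)p})$.

*The descent.* The Hessian of $\Phi_j$ at $a_j$ is positive definite for $j\ge1$. So the Newton maps of $f$ and $\Phi_j$ differ there by $O(t^{(d+2)p})$. After $m-1$ steps we are at a point $(1+t+O(t^{4p}),\,O(t^p))$. In (4.1) we then have $\xi=-1-t^q+O(t^{2p-1})$. Since $2p-1\ge q+1$, the next point $(\bar u,\bar v)$ satisfies

$$\bar u=t-t^q+O(t^{q+1}),\qquad\bar v=-t^p(1+O(t)). \tag{4.5}$$

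These $m$ steps have length $1+O(t)$. As $t\to0$, their ratios of actual to predicted decrease tend to $2(1-1/e)$ for $j\ge2$ and to $6/5$ for $j=1$. Both limits exceed 1, so the steps pass either test.

*The ascent.* At $(\bar u,\bar v)$, (4.2) and (4.5) give

$$\bar v^{-d}S\nabla f=b+O(t^{2p}),\qquad\bar v^{-d}S\nabla^2f\,S=A+O(t^{2p}).$$

Thus the Hessian is positive definite, and the Newton step is $S(-A^{-1}b+O(t^{2p}))$. It has length $m+O(t)$. By (4.3) and $r=1+O(t)$, it leads to $(m+t',v')$ with

$$t'=t-t^q+O(t^{q+1}),\qquad v'=\Big(\frac{d-3}{d-1}+O(t)\Big)\bar v . \tag{4.6}$$

For small $t_0$ this point is again in $U$.

Let $k$ be the index of $(\bar u,\bar v)$. We have

$$pred_k(s_k)=O(t^{dp}),\qquad\|g_k\|=\Theta(t^{(d-1)p}). \tag{4.7}$$

On $U$ we have $f(m+t,v)=\Phi_m(m+t,0)+O(t^{2p})$, and $\partial_u\Phi_m(a_m)=e^{m-1}$. Since $m\le M$,

$$F_k-f_{k+1}\ge f_{k-m}-f_{k+1}=e^{m-1}t^q(1+O(t)). \tag{4.8}$$

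For small $t_0$, the right side exceeds $pred_k(s_k)$, because $q<dp$. If $q<(d-1)p$, it also exceeds $\gamma\|s_k\|\|g_k\|$. So the ascent is accepted.

*The whole run.* By H5 and induction, the radius stays at least $\min\{m+1,\gamma_2(1-O(t_0))\}$. This exceeds every Newton step length, so H4 makes the algorithm follow the Newton orbit.

By (4.6), $(t')^{1-q}-t^{1-q}=(q-1)(1+O(t))$. The value of $t$ in the $i$-th cycle is therefore $\Theta(i^{-1/(q-1)})$ as $i\to\infty$. This identifies the limit points. We have $\nabla f(a_0)=0$ and $\nabla f(a_j)=(e^{j-1},0)^T$ for $j\ge1$, so (4.4) follows from (4.7). Q.E.D.

**Lemma 4.3.** *Let $\Phi\in C^\infty(R^2)$, and let $D$ be a closed disc about the origin with $a_0,\dots,a_m$ in its interior. There are polynomials $f$, arbitrarily close to $\Phi$ in $C^N(D)$, whose derivatives of orders less than $N$ agree with those of $\Phi$ at every $a_j$. Moreover:*

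(a) *If $\Phi$ is convex, with positive definite Hessian at $a_1,\dots,a_m$, then $f$ can be chosen with positive definite Hessian on $R^2\setminus\{0\}$.*

(b) *If $\Phi>1$ outside the interior of $D$, then $f$ can be chosen with $f>1$ there.*

*Proof.* Fix a linear Hermite interpolation operator $\mathcal I$. It maps the derivatives of orders less than $N$ at $a_0,\dots,a_m$ to a polynomial of bounded degree with those derivatives. Let $R$ be the radius of $D$, and let $D'$ be the concentric disc of radius $3R$.

Approximate $\Phi$ in $C^N(D')$ by a polynomial $\pi_0$, and put $\pi=\pi_0+\mathcal I(\Phi-\pi_0)$. Then $\pi$ has the required derivatives and can be made arbitrarily close to $\Phi$ in $C^N(D')$. With $\pi$ fixed, put

$$E_l=(\|x\|/2R)^{2l},\qquad f=\pi-\mathcal IE_l+E_l .$$

As $l\to\infty$, $E_l\to0$ in $C^N(D)$, and so the coefficients of $\mathcal IE_l$ tend to zero. This proves the first assertion.

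In case (b), we can arrange $\pi-\mathcal IE_l>1$ on the compact set $D'\setminus\operatorname{int}D$. Outside $D'$ we have $\|x\|/2R\ge3/2$, and $|\pi-\mathcal IE_l|$ is bounded by a fixed polynomial in $\|x\|$. Hence $f>1$ there too when $l$ is large.

In case (a), first replace $\Phi$ by $\Phi+\tau(1-\chi)\|x\|^N$. Here the cutoff $\chi$ equals 1 near $a_1,\dots,a_m$, and its compact support avoids the origin and lies where $\nabla^2\Phi$ is positive definite. The prescribed derivatives are unchanged. For small $\tau>0$, the new function is close to the old one and satisfies $\nabla^2\Phi\succeq c\|x\|^{N-2}I$ on $D'$.

Suppose that a function has vanishing derivatives of orders less than $N$ at the origin and has $C^N(D')$ norm at most $\delta$. By Taylor's theorem its Hessian is $O(\delta\|x\|^{N-2})$ on $D'$. Apply this to $\pi-\Phi$ and to $\mathcal IE_l$. We can thus arrange

$$\nabla^2(\pi-\mathcal IE_l)\succeq\tfrac c2\|x\|^{N-2}I\quad\text{on }D',$$

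and adding the convex function $E_l$ preserves this bound. Outside $D'$ we use

$$\nabla^2E_l\succeq\frac{l}{2R^2}(\|x\|/2R)^{2l-2}I.$$

For large $l$ this dominates $\nabla^2(\pi-\mathcal IE_l)$ there. Q.E.D.

We now come to the main results. The parameters of the algorithm are fixed first, and the functions may depend on them.

**Theorem 4.1.** *Assume H4 and H5. Let $m$ be an integer with $1\le m\le M$ and $m<\gamma_2$, and let $0<\beta<1$. Let $\alpha$ be rational, with $0<\alpha<2$ for test (R) or $0<\alpha<1$ for test (G).*

*There is a strictly convex, coercive polynomial on $R^2$ such that, for every $x_0$ with*

$$\beta\Delta_0/2\le\|x_0\|\le\Delta_0/2,$$

*Algorithm 2.1 has the following properties.*

(a) *Every step is a Newton step and is accepted at the first trial.*

(b) *The iterates have exactly $m+1$ limit points, of which $m$ are nonstationary.*

(c) *$K(\varepsilon)=\Theta(\varepsilon^{-\alpha})$ as $\varepsilon\to0$.*

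*Proof.* Take $d=2$ and $q=\alpha p+1$, with $p$ a large multiple of the denominator of $\alpha$. Then $2\le q\le2p-2$, and $q<p$ if $\alpha<1$. Choose in turn $\varrho$ from Lemma 4.1, $t_0$ from Lemma 4.2, a point $z\in U$, and the corresponding function $\Phi$.

Consider the annulus $\beta R\le\|x_0-z\|\le R$, with $R$ large. On it $\Phi=Q$, so the Newton step ends at $z$. Its ratio of actual to predicted decrease is

$$1-\frac{2\Lambda R_0^2+\Phi(z)}{\Lambda\|x_0-z\|^2}>\mu .$$

Apply Lemma 4.3(a) on a disc containing the annulus. A sufficiently close polynomial $f$ is $\varrho$-adapted. By compactness, its Newton step from every point of the annulus ends in $U$ and has ratio greater than $\mu$. The polynomial is strictly convex and has its minimum at $a_0$, so it is coercive.

With initial radius $2R$, the first Newton step is accepted. By H5 the next radius is at least $m+1$, and Lemma 4.2 applies. Finally replace $f(x)$ by $f(z+2Rx/\Delta_0)$. This maps Newton orbits to Newton orbits and leaves function values, predicted decreases and the products $\|s_k\|\|g_k\|$ unchanged. Q.E.D.

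**Theorem 4.2.** *Assume H4 and H5, let $M\ge1$, and let $\alpha$ be as in Theorem 4.1. There are a polynomial $f$ on $R^2$ and a nonempty open set of starting points for which $\Omega_0$ is compact, the PL inequality holds on $\Omega_0$, and (a)–(c) of Theorem 4.1 hold with $m=1$.*

*Proof.* Take $m=1$ and $d=2$, with $p,q$ as before. Put $Z_0=v\sqrt{w(u)}$ near $a_0$ and $Z_1=\sqrt V$ near $a_1$. Both functions have nonzero gradients, and their values at these points are $0$ and $\sqrt{3/5}$. These are regular values of $\|x\|^2-2$. By the inverse function theorem, there are orientation-preserving local diffeomorphisms $\Psi_j$ with $\|\Psi_j\|^2-2=Z_j$ near $a_j$.

We use the disc theorem in the following form [12, Chap. 8, Sect. 3]: orientation-preserving smooth embeddings of two disjoint closed discs of the plane, with disjoint images, extend to one diffeomorphism of the plane. It gives a diffeomorphism $\Psi$ that agrees with $\Psi_j$ near $a_j$. Put $Z=\|\Psi\|^2-2$. Its sublevel sets are compact and its only critical value is $-2$.

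Choose a disc $D$ with $\{Z\le1\}$ in its interior, and approximate $Z$ by a polynomial $h$ using Lemma 4.3(b). For a close approximation, $\{|h|\le1\}$ is a compact subset of $D\cap\{|Z|\le3/2\}$, and $\|\nabla h\|\ge c>0$ on it. Thus $f=h^2$ has minimum zero and satisfies

$$\|\nabla f\|^2=4h^2\|\nabla h\|^2\ge4c^2f\quad\text{on the compact set }\{f\le1\}.$$

For a suitable $\varrho$ and a close enough approximation, $f$ is also $\varrho$-adapted. For small $t_0$ we have $f<1$ on $U$. Apply Lemma 4.2 with initial radius 2, and rescale the variable. Q.E.D.

*Remark 4.1.* With $m=M$, Theorem 4.1 shows that the window in (3.6) cannot be shortened. From the same starting points, the monotone method with any path satisfying H3 needs $O(1/\varepsilon)$ iterations in Theorem 4.1 and $O(\log(1/\varepsilon))$ in Theorem 4.2. This follows from Theorems 3.2 and 3.3(a).

If the function may depend on $\varepsilon$, the exponent 2 itself is attained.

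**Theorem 4.3.** *Assume H4 and H5, let $M\ge1$, and use test (R). There are $x_0\in R^2$, $c>0$ and convex functions $f_\varepsilon\in C^\infty(R^2)$ for which $K(\varepsilon)\ge c\varepsilon^{-2}$ for all small $\varepsilon$. The sets $\Omega_0$, the gaps $f_\varepsilon(x_0)-\min f_\varepsilon$, and the derivatives of each fixed order at least two are bounded uniformly in $\varepsilon$.*

*Proof.* After a fixed rescaling we may assume $\Delta_0=2$. Take $m=1$, $d=2$ and $z=0$. Let $\Phi$ be the function of Lemma 4.1 that equals $P$ near $a_1$. Put $\tau=C_3\varepsilon^2$ and

$$P_\varepsilon=e^{(u-1)/(1+\tau)}-\tfrac25+\tfrac12(v-\varepsilon/\lambda)^2,\qquad f_\varepsilon=\Phi+\chi\,(P_\varepsilon-P).$$

Here $\chi$ is a fixed cutoff, equal to 1 near $a_1$ and supported in the disc of radius $\varrho$ about it. The perturbation tends to zero with all its derivatives. So $f_\varepsilon$ is convex for small $\varepsilon$, and the uniform bounds hold.

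Start at $x_0=a_1$. While $|t|$ is below a small constant $t_1$, the Newton orbit is

$$(1+t,v)\mapsto(t-\tau,\ \varepsilon/\lambda)\mapsto(1+t-\tau,\ -r\varepsilon/\lambda).$$

The steps have length $1+O(\varepsilon)$, and the first has ratio close to $6/5$. At the middle point the gradient norm is at least $2w\varepsilon/\lambda>\varepsilon$, and the predicted decrease is $O(\varepsilon^2)$. The value at the third point is below that at the first by at least $\tau/2-O(\varepsilon^2)$. The last two implied constants do not depend on $C_3$. For large $C_3$ every step therefore passes (R), and $K(\varepsilon)\ge t_1/\tau$. Q.E.D.

The conjugate gradient path is often cut short by a residual test [16], and H4 then need not hold. A superlinear forcing rule does not prevent the failure.

**Theorem 4.4.** *Assume H5, let $M\ge1$ and $\omega,C_4>0$, and use (R) or (G). Let $\Gamma_k$ be the conjugate gradient path for $B_k=\nabla^2f(x_k)$, cut short only at a nonzero conjugate gradient iterate whose residual norm is at most $\min\{1,C_4\|g_k\|^\omega\}\|g_k\|$.*

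*There are a strictly convex, coercive polynomial on $R^2$ and a nonempty open set of starting points from which the iterates have a nonstationary limit point.*

*Proof.* Take $m=1$, $p=3$, $q=2$ and an even $d$ with $(d-1)\omega>1$. Lemmas 4.1 and 4.3(a) give a strictly convex, coercive, $\varrho$-adapted polynomial $f$. Consider

$$\hat f(x)=f(Tx),\qquad T=\begin{pmatrix}1&0\\1&4\end{pmatrix}.$$

Its Newton orbits from $T^{-1}U$ are the images under $T^{-1}$ of those in Lemma 4.2. All step lengths are $\sqrt{17}/4+O(t_0)$, and $\|s_k\|\|g_k\|$ changes by a bounded factor. With initial radius 2 and small $t_0$, the radius and acceptance arguments of that lemma still apply.

In two variables the second conjugate gradient iterate is the Newton point. It remains to exclude truncation at the first. The relative residual of the first iterate is the tangent of the angle between $\hat g$ and $\hat B\hat g$. If $g,B$ are the derivatives of $f$ at the corresponding point, these two vectors are $T^Tg$ and $T^Tg'$, where $g'=BTT^Tg$.

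At $a_1$ they equal $(1,0)^T$ and $(2,4)^T$. The relative residual near $a_1$ is therefore close to 2.

At $(\bar u,\bar v)$, the ratios of first to second components of $g$ and of $g'$ are, respectively,

$$\frac{w'\bar v}{dw}(1+O(\bar v))\qquad\text{and}\qquad\frac{w'\bar v}{(d-1)w}(1+O(\bar v)).$$

Since $w'(0)>0$, the relative residual is $\Theta(|\bar v|)=\Theta(\|\hat g\|^{1/(d-1)})$. For small $t_0$ it exceeds $C_4\|\hat g\|^\omega$.

Rescaling to the given $\Delta_0$ changes gradient norms by a constant factor, which is absorbed by decreasing $t_0$. Q.E.D.

*Remark 4.2.* For a Newton step, $pred_k(s)=-g_k^Ts/2$. So (R) is the line search test of [11] at the unit step, with Armijo constant $\mu/2$. The statements about (R) in Theorems 4.1–4.3 therefore also hold for Newton's method with that line search, if the safeguards on the direction are omitted.

We finish with two explicit nonconvex problems in one variable. Use exact Hessians and the conjugate gradient path, any $M\ge1$, and the values $\mu=0.7$ and $\gamma=10^{-3}$ of [19]. Take $\Delta_0=\bar\Delta=2$, halve the radius on rejection, and set $\Delta_{k+1}=\min\{2\|s_k\|,2\}$.

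**Problem 4.1.** $\quad f(x)=\frac73x^6-\frac{37}5x^5+7x^4-\frac13x^3$.

**Problem 4.2.** $\quad f(x)=\frac16x^6+\frac45x^5-\frac{17}4x^4+6x^3-x^2$.

**Theorem 4.5.** *With these settings, $x_{2k}\to1$ and $x_{2k+1}\to0$ for every $x_0=1+t$ with $t>0$ small enough. This holds for both (G) and (R) in Problem 4.1, and for (G) in Problem 4.2. In both problems $f'(1)=4$.*

*Proof.* Both functions have $f'(1)=f''(1)=4$ and $f'''(1)=2$. The Newton step from $1+t$ therefore ends at $t'=t/2+O(t^2)$. Its ratio tends to $4/5$ in Problem 4.1 and to $103/120$ in Problem 4.2, so it is accepted. It is longer than 1, so the next radius is 2.

At $t'$ both $f'$ and $f''$ are negative. The trial point $2+t'$ is rejected, since $f(2)>12$ and $F_k<2$. The next trial point is $1+t'$, and

$$F_k-f(1+t')\ge f(1+t)-f(1+t')=2t+O(t^2).$$

In Problem 4.1 the predicted decrease is $t/2+O(t^2)$, and $|f'(t')|=O(t^2)$. In Problem 4.2 we have $|f'(t')|=t+O(t^2)$. The step is thus accepted by the tests stated. The radius returns to 2, and the argument repeats with $t'$ in place of $t$. Q.E.D.

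*Remark 4.3.* The run for Problem 4.2 is a permitted run of Algorithm 2.2 of [19]. Its limit points are a nonstationary point and a nondegenerate local maximizer. So none of Theorems 3.1–3.4 of [19] survives the removal of A6. It also shows that the conjugate gradient path need not satisfy A6, contrary to a statement in Section 4 of [19].

## 5. Concluding Remarks

Without (1.1), a max-type trust region method still satisfies (3.6) under the standard assumptions H1–H3. It need not converge on a strictly convex polynomial. With the ratio test, neither convexity nor the PL inequality improves the worst-case exponent 2. Any fixed damping $\eta<1$ of the reference value restores $g_k\to0$ and the monotone bounds of the table in Section 1.

The examples are worst cases, and they do not dispute the savings observed in [19]. We have not estimated the degrees of the polynomials in Theorems 4.1, 4.2 and 4.4. Their minimizers are degenerate, and Theorem 3.3(c) shows that a degenerate stationary point is unavoidable for (R) with exact subproblem solutions. Slow behaviour at a fixed tolerance does not require degeneracy. The acceptance inequalities in Theorem 4.1 are strict, so any finite part of a run persists when a small multiple of $\|x\|^2$ is added to $f$. We leave open whether conjugate gradients with a constant relative tolerance can fail on a convex polynomial.
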